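# When the Approximation Beats the Original: Stein's Phenomenon in Fast Variability Approximation via a Lyapunov Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast variability approximation (FVA) imitates ϕ-divergence distributionally robust optimization (DRO) by moving the empirical optimizer along one direction. We ask how much it can improve on empirical optimization (EO) when its radius is chosen from the data. The decisive problems are those where the population direction nearly vanishes, which include problems with small loss variance. Under a spectral condition, an explicit radius obtained from a Lyapunov equation makes FVA strictly better than EO on a fixed nonparametric neighborhood, for all large sample sizes. Where the direction vanishes, it removes a constant fraction of the regret. Generically, the spectral condition is necessary for this guarantee, and no radius rule improves the leading constant. Exact DRO can be strictly weaker. In a least-squares example, FVA removes up to 70% of the regret, while Kullback–Leibler DRO with any bounded data-driven radius removes none unless it does harm nearby.

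## 1 Introduction

Consider the problem $\min_{x\in\mathcal X}\{Z(x):=\mathbb E_P[\ell(x,\zeta)]\}$, where $P$ is known only through $n$ i.i.d. observations with empirical distribution $P_n$. EO returns a minimizer $\hat x$ of $\mathbb E_{P_n}[\ell(x,\zeta)]$. Divergence-based DRO returns

$$\hat x^{\rm DRO}(\rho)\in\arg\min_{x\in\mathcal X}\ \sup\{\mathbb E_Q[\ell(x,\zeta)]:Q\ll P_n,\ D_\phi(Q\|P_n)\le\rho\}.$$

Lam and Lakhnichi [13] introduced FVA, which replaces the curve $\rho\mapsto\hat x^{\rm DRO}(\rho)$ by its tangent ray at $\hat x$. They bound the distance between the two by $O(\rho)$, and argue that FVA inherits the advantage of DRO when the loss variance is small [8]. They also point out that the radius of FVA is cheap to tune. Their guarantees do not say what tuning achieves.

Table 1 lists the closest comparisons with EO, whose expected regret is of order $1/n$ in smooth problems. We call a gain *first-order* if it has this order. The strongest positive result is due to Lam and Wang [14]. They obtain first-order gains from perturbations with a constant-order multiplier, given a correctly specified moment condition. Such a perturbation is in general inconsistent when the condition fails.

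**Table 1: Gains in expected regret over EO**

| Work | Size of perturbation | Requires | Gain |
|---|---|---|---|
| Lam [12] | vanishing | regularity | none at first order |
| Gotoh et al. [9]; see also [1] | depends on $P$ | the best sign and size | order $n^{-2}$ |
| Lam and Wang [14] | constant multiplier | a correct moment condition | order $n^{-1}$ |
| This paper | explicit, data-driven | an open spectral condition | from $n^{-1}$ to $n^{-2}$, uniformly on a neighborhood |

Our tools come from shrinkage estimation [11, 16]. Conditions of the form "trace exceeds twice the largest eigenvalue" go back to Bock [4], and shrinkage adapted to a general quadratic loss to Berger [2]. Hansen [10] and Cheng et al. [6] prove first-order asymptotic dominance of this kind for parametric and moment models. Meng et al. [15] note a formal resemblance between a Wasserstein DRO heuristic and James–Stein shrinkage.

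The present setting differs from these in three ways. The direction is prescribed, and the matrix governing it need not be symmetric or definite. We seek strict dominance at finite $n$, including where the gain is only of order $n^{-2}$. We also seek converses over all radius rules, for which we use Blyth's method [3], Brown's link between risk and Dirichlet integrals [5], and the idea of an optimal Hardy weight [7].

Our question is: *How much can FVA gain over EO with the best data-driven radius, and can exact DRO gain as much?*

## 2 The Lyapunov Radius: Basic Ideas

The following assumption holds throughout.

**Assumption 1.**

1. *$\mathcal X\subset\mathbb R^d$ is compact and convex, and $d\ge2$.*
2. *$\ell(\cdot,\zeta)$ is convex and three times continuously differentiable. The loss and these derivatives are bounded uniformly in $(x,\zeta)$.*
3. *$\phi$ is convex, lower semicontinuous and $C^4$ near $1$, with $\phi(1)=\phi'(1)=0$ and $\phi''(1)>0$.*

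Call $P$ *regular* if $Z$ has an interior minimizer $x^*$ with $H:=\nabla^2Z(x^*)\succ0$. Evaluating at $x^*$, put

$$a=\ell-\mathbb E\ell,\quad g=\nabla\ell,\quad\sigma^2=\mathbb Ea^2,\quad\Sigma=\mathbb E[gg^\top],\quad m=H^{-1}\mathbb E[ag].$$

Hats denote the same quantities under $P_n$. The FVA solution of [13] is

$$\hat x^{\rm FVA}(\rho)=\hat x-t\hat m,\qquad t=\sqrt{2\rho/\phi''(1)}\,/\,\hat\sigma. \tag{1}$$

By convention it equals $\hat x$ if $P_n$ is not regular, if $\hat\sigma=0$, or if (1) is infeasible. A *radius rule* is any measurable choice of $\rho\ge0$, or equivalently of $t\ge0$, from the data. The *gain* of a data-driven decision $\tilde x\in\mathcal X$ is

$$\Delta_n(P)=\mathbb E_P[Z(\hat x)-Z(\tilde x)].$$

Neighborhoods of distributions are total variation balls and do not depend on $n$.

Call a regular $P$ *degenerate* if $m=0$. This holds when $\sigma=0$, and also for least squares with independent symmetric noise. At such a $P$, the direction $\hat m$ is pure noise, but this noise may be correlated with the error of $\hat x$. To measure the correlation, define

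$$B=\Sigma+\mathbb E[a\nabla^2\ell],\qquad\mu=H^{-1}\big(ag-\mathbb E[ag]-BH^{-1}g\big),$$

$$K=-\mathbb E[\mu g^\top]=H^{-1}\big(BH^{-1}\Sigma-\mathbb E[agg^\top]\big),\qquad T=\operatorname{tr}K.$$

At a degenerate $P$, $\mu$ is the influence function of $\hat m$. Our spectral condition is

$$T>2\max_j\operatorname{Re}\lambda_j(K). \tag{2}$$

The maximum is at least $T/d$, so (2) forces $d\ge3$ and $T>0$. Under (2), the Lyapunov equation

$$TS-K^\top S-SK=H \tag{3}$$

has the unique solution $S=\int_0^\infty e^{-sT}e^{sK^\top}He^{sK}ds\succ0$, which depends smoothly on $(H,K)$.

Fix any $b>0$. The *Lyapunov radius* is given by

$$t=\frac1{n\,\hat m^\top\hat S\hat m+b},\qquad\rho=\tfrac12\phi''(1)\,\hat\sigma^2t^2, \tag{4}$$

if $\hat K$ satisfies (2), and is zero otherwise. It is bounded by a constant times $b^{-2}$.

**Theorem 1 (Uniform Improvement).** *Let $P_0$ be degenerate and satisfy (2). There are a neighborhood $\mathcal N$ of $P_0$ and constants $c,C,n_0>0$ such that FVA with radius (4) has the following properties.*

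1. *For all $n\ge n_0$ and $P\in\mathcal N$,*
$$\Delta_n(P)\ge\frac{c}{n+n^2|m(P)|^2}. \tag{5}$$
2. *If in addition $|m(P)|\ge n^{-1/2}$, then*
$$\Big|\frac{n^2\Delta_n(P)}{\gamma(P)}-1\Big|\le C\Big(|m|+\frac1{\sqrt n\,|m|}\Big),\qquad\gamma(P):=\frac{m^\top Hm}{2(m^\top Sm)^2}.$$
3. *With $N$ a centered Gaussian vector of covariance $\mathbb E_{P_0}[\mu\mu^\top]$,*
$$n\Delta_n(P_0)\to\mathbb E\,\frac{N^\top HN/2+Tb}{(N^\top SN+b)^2}>0.$$

The rule needs no knowledge of whether $m=0$. Its gain is first-order when $|m|\lesssim n^{-1/2}$, and it remains strictly positive on all of $\mathcal N$. At any regular $P$ with $m\ne0$, inside $\mathcal N$ or not, the rule moves $\hat x$ by $O(1/n)$ except with exponentially small probability. It therefore costs nothing at first order there.

Theorem 1 gives a precise form to the benefit of small variance. If $\sigma(P_0)=0$, then $K=(H^{-1}\Sigma)^2$, and (2) reads $\sum_j\lambda_j^2>2\max_j\lambda_j^2$ for the eigenvalues $\lambda_j$ of $H^{-1}\Sigma$.

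The rationale for (3) is Stein's identity. A step $-F(\hat m)/n$ gains approximately

$$n^{-2}\,\mathbb E\big[\operatorname{tr}(DF\,K)-\tfrac12F^\top HF\big].$$

FVA restricts us to $F(y)=y/W(y)$ with $W$ scalar. For $W(y)=y^\top Sy$, equation (3) makes the first term exactly twice the second. When $K=kI$ we get $S=H/((d-2)k)$, which is the James–Stein constant.

## 3 Limits of Data-Driven Radii

We next show that neither the condition (2) nor the profile $\gamma$ can be improved by another rule.

**Theorem 2 (Converse).** *Let $P_0$ be degenerate with $K$ invertible. Fix any sequence of radius rules for FVA and any $\beta>0$. There are distributions $P^{(n)}\to P_0$ with $|m(P^{(n)})|\asymp n^{-1/3}$ such that, for all large $n$:*

1. *if (2) fails at $P_0$, then $n^2\Delta_n(P^{(n)})\le\beta/|m(P^{(n)})|^2$;*
2. *if (2) holds at $P_0$, then $n^2\Delta_n(P^{(n)})\le(1+\beta)\gamma(P^{(n)})$.*

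Theorems 1 and 2 together give a characterization.

**Corollary 1.** *Let $P_0$ be degenerate with $K$ invertible. Some sequence of radius rules achieves (5) on a neighborhood of $P_0$, for all large $n$, if and only if (2) holds.*

We now turn to exact DRO. Call a decision rule *safe at $P_0$* if

$$\liminf_n\ n\inf_{P\in\mathcal N}\Delta_n(P)\ge0$$

for some neighborhood $\mathcal N$ of $P_0$. This asks only for no first-order harm nearby, which is much less than (5).

**Theorem 3 (Separation from DRO).** *Suppose $\phi'''(1)\ne0$, and let $P_0$ be degenerate with $\Gamma:=\mathbb E[a^2g]\ne0$. There is $\bar\rho>0$ with the following property. If $\hat\rho_n\in[0,\bar\rho]$ is any radius rule for which $\hat x^{\rm DRO}(\hat\rho_n)$ is safe at $P_0$, then its gain satisfies $n\Delta_n(P_0)\to0$.*

*For the Kullback–Leibler (KL) divergence, every finite $\bar\rho$ has this property, provided $a$ has no atoms and $\mathbb E[e^{ta}g]\ne0$ for all $t>0$.*

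Under (2), FVA is safe and gains at first order within any range $[0,\bar\rho]$, by taking $b$ large. This is consistent with the $O(\rho)$ approximation in [13]. Near a degenerate problem, the useful radii have constant order, while the FVA step has order $n^{-1/2}$. The $O(\rho)$ term that FVA discards is then a bias that overwhelms the gain.

**Example 1.** Let $\ell=\frac12(Y-X^\top x)^2$ and $Y=X^\top x^*+\nu$, with $x^*$ interior and $d\ge3$. Assume that $X$ is bounded, $\mathbb E[XX^\top]\succ0$ and $\mathbb EX\ne0$. Assume that $\nu$ is bounded and independent of $X$, with $\mathbb E\nu=\mathbb E\nu^3=0$ and $\mathbb E\nu^2=1$. Then $m=0$, $B=\Sigma=H$, and

$$\mu=-\tfrac12(\nu^3-3\nu)H^{-1}X,\qquad K=\tfrac12(3-\mathbb E\nu^4)I,\qquad\Gamma=-\tfrac14\,\mathbb E\nu^5\,\mathbb EX.$$

So (2) holds exactly when $\mathbb E\nu^4<3$. The expected regret of EO is asymptotic to $d/(2n)$. By part 3 of Theorem 1 and $\mathbb E[1/\chi^2_d]=1/(d-2)$, the limiting fraction removed by FVA tends, as $b\downarrow0$, to

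$$\frac{d-2}{d}\,\vartheta,\qquad\vartheta=\frac{(3-\mathbb E\nu^4)^2}{\mathbb E(\nu^3-3\nu)^2}.$$

Now let $\nu/\sqrt3$ have density $\frac12(1+p_5(u))$ on $[-1,1]$, where $p_5$ is the fifth Legendre polynomial. The even moments are those of the uniform law, so $\mathbb E\nu^4=9/5$, $\mathbb E\nu^6=27/7$ and $\vartheta=7/10$. By Rodrigues' formula, the first and third moments vanish and all higher odd moments are positive. Hence $\Gamma\ne0$, and $\mathbb E[e^{ta}g]\ne0$ for all $t>0$.

Thus FVA with a bounded radius safely removes a fraction arbitrarily close to $0.7(d-2)/d$ of the regret. No bounded radius rule lets KL-DRO safely remove any positive fraction.

These results have three limits of scope.

- Safe first-order gains for FVA occur only at degenerate problems, by Lemma 2 below with $v=m$.
- When (2) fails, Theorem 2 excludes the rate (5), but not every smaller improvement.
- Theorem 3 does not cover the $\chi^2$ divergence, for which $\phi'''(1)=0$.

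## 4 Computational Comparisons

Given the per-sample derivatives at $\hat x$, forming $\hat K$ and solving (3) take $O(nd^2+d^3)$ operations. This is the order already needed to form and invert the Hessian in FVA. The rule (4) therefore uses one EO solve, with no folds and no grid.

Cross-validation, the tuning method suggested in [13], costs more and can do worse. Let the subscript $-i$ mark quantities computed without observation $i$. Leave-one-out cross-validation minimizes

$$\mathrm{CV}(r)=\frac1n\sum_i\ell\big(\hat x_{-i}-r\,\hat m_{-i}/\hat\sigma_{-i},\ \zeta_i\big)$$

over those $r=\sqrt{2\rho/\phi''(1)}\ge0$ that keep all $n$ points feasible.

**Proposition 1.** *Let $P_0$ be degenerate, with $\sigma>0$, $d\ge3$ and $K=kI$ for some $k>0$. The cross-validated step is $t=dk/(n\hat m^\top H\hat m)+o_P(1)$, and*

$$\limsup_n\ n\Delta_n(P_0)\le\tfrac12\,d(d-4)\,k^2\,\mathbb E\big[1/(N^\top HN)\big].$$

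As $b\downarrow0$, the limiting gain of (4) is the same expression with the larger factor $(d-2)^2$ in place of $d(d-4)$. For the noise in Example 1 and $d=3$, cross-validation increases the regret by at least 70%, while (4) with small $b$ reduces it by about 23%. The replacement of $d-2$ by $d$ is familiar from shrinkage tuned by unbiased risk estimation [17].

Appendix A collects the expansions used throughout, and Appendix B proves the results.

## A Expansions for the Data-Driven Setting

Let $\mathcal P(c_0)$ be the set of regular $P$ with $H\succeq c_0I$ and $\operatorname{dist}(x^*,\partial\mathcal X)\ge c_0$. Constants in this appendix are uniform over this set. Local strong convexity, convexity and compactness give the growth bound

$$Z(x)-Z(x^*)\ge c|x-x^*|^2\qquad(x\in\mathcal X).$$

For $P\in\mathcal P(c_0)$ and any distribution $Q$, let $\xi=\max_f|\mathbb E_Qf-\mathbb E_Pf|$. Here $f$ ranges over products of at most three entries of $(\ell,\nabla\ell,\nabla^2\ell)$, evaluated at $x^*(P)$.

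**Lemma 1.** *There is $c_1>0$ such that $\xi\le c_1$ implies the following. We have $Q\in\mathcal P(c_0/2)$, the values of $H$, $K$ and $\sigma^2$ under $Q$ and $P$ differ by $O(\xi)$, and*

$$x^*(Q)=x^*-H^{-1}\mathbb E_Qg+O(\xi^2),\qquad m(Q)=m+\mathbb E_Q\mu+O(\xi^2+\xi|m|).$$

*Proof.* The objective under $Q$ has gradient $\mathbb E_Qg=O(\xi)$ at $x^*$, and Hessian $H+O(\xi+|x-x^*|)$ at $x$. It is convex, and strongly convex on a fixed ball around $x^*$. So it has a unique minimizer within $O(\xi)$ of $x^*$, and expanding its gradient gives the first formula. The quantities $H$, $K$ and $\sigma^2$ are smooth functions of the moments above, which are Lipschitz in $x$.

The map $c_Q(x)=\operatorname{Cov}_Q(\ell(x,\zeta),\nabla\ell(x,\zeta))$ has bounded second derivatives. Also $c_Q(x^*)=\mathbb E_Q[ag]+O(\xi^2)$ and $Dc_Q(x^*)=B+O(\xi)$. Therefore

$$c_Q(x^*(Q))=\mathbb E_Q[ag]-BH^{-1}\mathbb E_Qg+O(\xi^2)=H(m+\mathbb E_Q\mu)+O(\xi^2).$$

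Multiply by $H(Q)^{-1}=H^{-1}+O(\xi)$ and use $\mathbb E_Q\mu=O(\xi)$. ∎

In particular, these quantities are continuous in total variation.

From now on take $Q=P_n$ unless stated otherwise, and let bars denote sample means. Write $V=O_*(r)$ if $\mathbb E|V|^p\le C_pr^p$ for every $p\ge1$. By Hoeffding's inequality, $\xi=O_*(n^{-1/2})$, and $\{\xi>c_1\}$ has exponentially small probability. We discard this event when taking expectations of quantities that are polynomially bounded in $n$.

Lemma 1 gives $\nabla Z(\hat x)=-\bar g+O(\xi^2)$. Hence, for $\hat x+w\in\mathcal X$,

$$D:=Z(\hat x)-Z(\hat x+w)=\bar g^\top w-\tfrac12w^\top Hw+O(\xi^2|w|+\xi|w|^2+|w|^3). \tag{6}$$

Moreover $nD\le n[Z(\hat x)-Z(x^*)]\le Cn\xi^2$, which is uniformly integrable. By Fatou's lemma,

$$nD\Rightarrow D_\infty\quad\text{implies}\quad\limsup_n n\,\mathbb ED\le\mathbb ED_\infty. \tag{7}$$

The converses use the tilted laws $dP_\theta\propto e^{\theta^\top g_0}dP_0$, where $g_0$ is the function $g$ of $P_0$. Put $U=\bar g_0-\mathbb E_\theta g_0$, so that the score of the sample is $nU$. The function $g_\theta$ of $P_\theta$ has mean zero under $P_\theta$ and satisfies $|g_\theta-g_0|\le C|\theta|$. Thus, under $P_\theta$,

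$$\bar g_\theta=U+O_*(|\theta|n^{-1/2}). \tag{8}$$

**Lemma 2.** *Let $P_0$ be regular and let $\hat x+w$ be safe at $P_0$. Then $\sqrt n\,w$ is tight under $P_0$. Suppose also that $\operatorname{dist}(\sqrt n\,w,\mathbb Rv)\to0$ in $P_0$-probability, for a fixed $v$ with $v^\top\Sigma v>0$. Then $n\Delta_n(P_0)\to0$.*

*Proof.* Safety bounds the expected regret by $C/n$, so the growth bound gives tightness.

Normalize $v^\top Hv=1$ and put $\omega=v^\top\Sigma v$. Every subsequence has a further subsequence along which $(\sqrt n\,v^\top\bar g_0,\sqrt n\,w)\Rightarrow(Y,\tau v)$ under $P_0$, with $\tau$ scalar.

Fix $h\in\mathbb R$ and take $\theta=hv/\sqrt n$. The log likelihood ratio is $h\sqrt n\,v^\top\bar g_0-h^2\omega/2+o(1)$. By Le Cam's third lemma [18, Theorem 6.6], the limit law under $P_\theta$ is the law of $(Y,\tau v)$ tilted by $e^{hY-h^2\omega/2}$. Under this law $Y$ is normal with mean $h\omega$ and variance $\omega$, and the law of $\tau$ given $Y$ does not depend on $h$.

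By (6) and (8), $nD\Rightarrow\tau(Y-h\omega)-\tau^2/2$. Safety and (7) then give

$$\mathbb E_h(Y-\tau-h\omega)^2\le\mathbb E_h(Y-h\omega)^2\qquad\text{for every }h.$$

If $\tau$ were not almost surely zero, strict convexity would make $Y-\frac12\mathbb E[\tau\mid Y]$ strictly better than $Y$ for every $h$. This contradicts the admissibility of a scalar normal observation for its mean under squared loss [3]. So $\tau=0$. Now (7) at $h=0$, together with safety, proves the claim. ∎

## B Proofs of the Main Results

### B.1 Proof of Theorem 1

Choose $\mathcal N\subset\mathcal P(c_0)$ on which (2) holds with a uniform margin. After decreasing $c_1$, Lemma 1 shows that $\hat K$ satisfies (2) and $\hat S=S+O(\xi)$. The step has length $O(n^{-1/2})$, so it is feasible for large $n$. Put

$$\epsilon=|m|+n^{-1/2},\quad\tilde m=m+\bar\mu,\quad W(y)=y^\top Sy+b/n,\quad F(y)=y/W(y).$$

Let $\Lambda(y)=(|y|+n^{-1/2})^{-1}$. Then $|D^jF|\le C\Lambda^{j+1}$ for $j\le2$, and the derivative of $F$ with respect to $S$ is $O(\Lambda)$. The triangle inequality gives

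$$\Lambda(y)\le\big(1+\sqrt n\,|y-m|\big)/\epsilon. \tag{9}$$

So $\Lambda=O_*(1/\epsilon)$ uniformly on every segment used below.

*Step 1: reduction to a sample mean.* Lemma 1 gives $\hat m-\tilde m=O_*(\epsilon n^{-1/2})$. Hence the displacement $w=-t\hat m$ satisfies

$$nw=-F(\tilde m)+O_*(n^{-1/2}/\epsilon),\qquad w=O_*\big(1/(n\epsilon)\big).$$

Substituting in (6) and using $\epsilon\ge n^{-1/2}$,

$$n^2\Delta_n(P)=-n\,\mathbb E[\bar g^\top F(\tilde m)]-\tfrac12\mathbb E[F(\tilde m)^\top HF(\tilde m)]+O(1/\epsilon).$$

*Step 2: an approximate Stein identity.* The vector $m'=\tilde m-\mu(\zeta_1)/n$ is independent of $\zeta_1$, and $\mathbb Eg=0$. By symmetry and Taylor's theorem,

$$\begin{aligned}n\,\mathbb E[\bar g^\top F(\tilde m)]&=n\,\mathbb E\big[g(\zeta_1)^\top(F(\tilde m)-F(m'))\big]\\&=\mathbb E\big[g(\zeta_1)^\top DF(m')\mu(\zeta_1)\big]+O\big(1/(n\epsilon^3)\big)\\&=-\mathbb E\operatorname{tr}\big(DF(\tilde m)K\big)+O\big(1/(n\epsilon^3)\big).\end{aligned}$$

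The last error is $O(1/\epsilon)$. By (3),

$$\operatorname{tr}(DF(y)K)=\frac T{W(y)}-\frac{2y^\top SKy}{W(y)^2}=\frac{y^\top Hy+Tb/n}{W(y)^2}.$$

Therefore

$$n^2\Delta_n(P)=\mathbb E\,G_n(\tilde m)+O(1/\epsilon),\qquad G_n(y)=\frac{y^\top Hy/2+Tb/n}{(y^\top Sy+b/n)^2}. \tag{10}$$

*Step 3: the three claims.* Since $T$ is bounded away from zero, $G_n(y)\ge c/(|y|^2+1/n)$. Jensen's inequality gives $\mathbb EG_n(\tilde m)\ge c'/\epsilon^2$. This dominates the error in (10) once $\mathcal N$ is small and $n$ is large, which proves part 1.

Next, $|\nabla G_n|\le C\Lambda^3$, so (9) gives $\mathbb EG_n(\tilde m)=G_n(m)+O(n^{-1/2}\epsilon^{-3})$. For $|m|\ge n^{-1/2}$ we have $G_n(m)=\gamma\,(1+O(1/(n|m|^2)))$ and $\gamma\asymp|m|^{-2}$. This proves part 2.

Finally, $G_n(y)=nG_1(\sqrt n\,y)$, and $G_1$ is bounded and continuous. Part 3 follows from (10) and the central limit theorem. ∎

### B.2 Proof of Theorem 2

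Here $H,K,S,T$ refer to $P_0$. Lemma 1 with $Q=P_\theta$ gives $m(P_\theta)=-K\theta+O(|\theta|^2)$. Let $\alpha=n^{-1/3}$ and $\theta=\alpha u$, where $u$ has a smooth density $\pi$ with compact support in $\mathbb R^d\setminus\{0\}$. Write $q(y)=y^\top Hy$.

*Step 1: a bound on the average gain.* We claim that

$$\limsup_n\ n^2\alpha^2\!\int\Delta_n(P_{\alpha u})\,\pi(u)\,du\le J(\pi):=\frac12\int_{\pi>0}\frac{\big((Ku)^\top\nabla\pi(u)\big)_-^2}{\pi(u)\,q(Ku)}\,du. \tag{11}$$

Let $w=-t\hat m$ be the displacement of the rule, and reset it to zero whenever $|w|>n^{-0.49}$. On $\{\xi\le n^{-0.495}\}$, such a step has negative gain for large $n$, by the growth bound. The complementary event has probability smaller than any power of $n$. So it suffices to treat the modified rule.

By (6) and (8),

$$D\le U^\top w-\tfrac{1-o(1)}2\,q(w)+|w|\,O_*(n^{-5/6}).$$

The last term is at most $n^{-1/6}|w|^2+O_*(n^{-3/2})$, and $n^2\alpha^2n^{-3/2}\to0$.

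Let $\mathsf s=\nabla\pi/\pi$, and take expectations jointly over $u$ and the data. The displacement $w$ depends only on the data, so integration by parts in $u$ gives $\mathbb E[U^\top w]=-(n\alpha)^{-1}\mathbb E[\mathsf s(u)^\top w]$. Maximizing pointwise over $t\ge0$ yields

$$n^2\alpha^2\,\mathbb ED\le\frac{1+o(1)}2\,\mathbb E\,\frac{(\mathsf s(u)^\top\hat m)_+^2}{q(\hat m)}+o(1),$$

where the ratio is read as zero if $\hat m$ is zero or undefined.

Now $\hat m/\alpha+Ku\to0$ in probability, and the ratio is at most $C|\mathsf s(u)|^2$. This bound is integrable, because a nonnegative function with bounded Hessian satisfies $|\nabla\pi|^2\le C\pi$. Dominated convergence proves (11).

*Step 2: priors along one trajectory.* Both sides of (11) are homogeneous of degree one in $\pi$, so we need not normalize. Take $\eta\ge0$ in $C_c^\infty(\mathbb R)$ and a smooth density $\chi$ supported near a point $u_0\ne0$. Put

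$$\pi(u)=\int\eta(s)^2\chi(e^{-sK}u)\,ds.$$

Differentiating along the flow of $K$ gives $(Ku)^\top\nabla\pi(u)=2\int\eta(s)\eta'(s)\chi(e^{-sK}u)\,ds$. By Cauchy–Schwarz,

$$\big((Ku)^\top\nabla\pi(u)\big)_-^2\le4\pi(u)\int(\eta'(s))_-^2\,\chi(e^{-sK}u)\,ds.$$

Let $y_s=e^{sK}Ku_0$, and note that $\det e^{sK}=e^{sT}$. Let the support of $\chi$ shrink to $u_0$. For every function $\omega$ that is continuous away from the origin, we get

$$\limsup J(\pi)\le I_1:=2\int\frac{(\eta')_-^2\,e^{sT}}{q(y_s)}\,ds,\qquad\int\omega(Ku)\pi(u)\,du\to I_2:=\int\eta^2e^{sT}\omega(y_s)\,ds.$$

*Step 3: when (2) fails.* Take an eigenvalue $\lambda$ with $2\operatorname{Re}\lambda\ge T$, and choose $u_0$ in the real span of a corresponding eigenvector. Then $|y_s|\asymp e^{s\operatorname{Re}\lambda}$, so $e^{sT}/q(y_s)$ is bounded for $s\ge0$.

Let $\eta$ increase from $0$ to $1$ on $[-1,0]$, equal $1$ on $[0,1]$, and decrease to $0$ on $[1,1+R]$ with slope at most $2/R$ in absolute value. With $\omega(y)=|y|^{-2}$, we have $I_1=O(1/R)$, while $I_2$ is bounded below. So $I_1/I_2\to0$ as $R\to\infty$.

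*Step 4: when (2) holds.* Take $\omega(y)=q(y)/(2(y^\top Sy)^2)$ and put $z(s)=e^{-sT}y_s^\top Sy_s$. By (3),

$$z'(s)=-e^{-sT}q(y_s)\le-cz(s).$$

So $z$ is a decreasing diffeomorphism from $\mathbb R$ onto $(0,\infty)$. For $\eta=h\circ z$, a change of variables gives

$$I_1\le2\int_0^\infty h'(z)^2dz,\qquad I_2=\frac12\int_0^\infty\frac{h(z)^2}{z^2}\,dz.$$

Take the usual near-extremals of Hardy's inequality, $h(z)=\sqrt z\,h_0(R^{-1}\log z)$, with $h_0\ge0$ a fixed smooth bump. Then $I_1/I_2\le1+4R^{-2}\int h_0'^2\big/\int h_0^2$, which tends to $1$.

*Step 5: conclusion.* Let $\kappa=\beta/2$ in the first case and $\kappa=1+\beta/2$ in the second. Choose $R$, and then $\chi$, so that $J(\pi)<\kappa\int\omega(Ku)\pi(u)\,du$. By (11), for each large $n$ some $u_n\in\operatorname{supp}\pi$ satisfies

$$n^2\alpha^2\Delta_n(P_{\alpha u_n})<\kappa\,\omega(Ku_n).$$

Uniformly on this support, $\alpha^{-2}\omega(Ku)$ is asymptotic to $|m(P_{\alpha u})|^{-2}$ in the first case, and to $\gamma(P_{\alpha u})$ in the second. Take $P^{(n)}=P_{\alpha u_n}$. ∎

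### B.3 Proof of Theorem 3

Work under $P_0$ and write $\tilde x=\hat x^{\rm DRO}(\hat\rho_n)=\hat x+w$. Lemma 2 gives $w=O_P(n^{-1/2})$. Put $f=\ell(\tilde x,\cdot)-\mathbb E_{P_n}\ell(\tilde x,\cdot)$. Since $\Gamma\ne0$, we have $\sigma>0$. With probability tending to one, $\tilde x$ is interior and $\mathbb E_{P_n}f^2\ge\sigma^2/2$.

*Step 1: the worst-case weights.* Let $\psi$ be the local inverse of $\phi'$, and put

$$\psi_1=\psi'(0)>0,\qquad\psi_2=\psi''(0)=-\phi'''(1)/\phi''(1)^3\ne0.$$

For $t$ in a small fixed interval $[0,t_0]$, monotonicity gives a unique $\kappa_t=O(t)$ such that $L_t=\psi(tf-\kappa_t)$ has empirical mean one. Expanding this constraint shows that $\kappa_t=O(t^2)$, and then that

$$L_t=1+\psi_1tf+\tfrac12\psi_2t^2\big(f^2-\mathbb E_{P_n}f^2\big)+O(t^3). \tag{12}$$

The divergence $\mathbb E_{P_n}\phi(L_t)$ is continuous in $t$, vanishes at $t=0$, and is at least $ct^2$. For small $\bar\rho$ it therefore equals $\hat\rho_n$ at some $t\le C\sqrt{\bar\rho}$.

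For any other feasible likelihood ratio $L$, strict convexity of $\phi$ near $1$ gives

$$0\ge\mathbb E_{P_n}[\phi(L)-\phi(L_t)]>t\,\mathbb E_{P_n}[f(L-L_t)].$$

So $L_t$ is the unique worst case at $\tilde x$. By Danskin's theorem,

$$\mathbb E_{P_n}[L_t\nabla\ell(\tilde x,\zeta)]=0. \tag{13}$$

*Step 2: DRO moves along a fixed line.* Insert (12) in (13). At $\tilde x$ we have

$$\mathbb E_{P_n}\nabla\ell=Hw+O\big(|w|(|w|+\xi)\big),$$

$$\mathbb E_{P_n}[f\nabla\ell]=O(|w|+\xi),\qquad\operatorname{Cov}_{P_n}(f^2,\nabla\ell)=\Gamma+O(|w|+\xi),$$

where the second estimate uses $m=0$. Hence

$$Hw+\tfrac12\psi_2t^2\Gamma=O\big((|w|+t)(|w|+\xi)+t^3\big). \tag{14}$$

For small $\bar\rho$, the $t^3$ term is at most $\frac14|\psi_2||\Gamma|t^2$, so $t^2=O_P(n^{-1/2})$. Substituting back,

$$w=-\tfrac12\psi_2t^2H^{-1}\Gamma+O_P(n^{-3/4}).$$

The vector $v=H^{-1}\Gamma$ satisfies $\mathbb E[a^2g^\top v]>0$, so $v^\top\Sigma v>0$. Lemma 2 now proves the first assertion.

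*Step 3: any bounded radius for KL.* Here $L_t\propto e^{tf}$ is defined for all $t\ge0$, and the argument for (13) is unchanged. Since $a$ has no atoms, the divergence of the population tilt by $e^{ta}$ tends to infinity with $t$. It thus exceeds $\bar\rho$ at some $t_1$, and so $t\le t_1$ with probability tending to one.

By (13) and the uniform law of large numbers, the continuous function $s\mapsto\mathbb E[e^{sa}g]$ is $o_P(1)$ at $s=t$. Its only zero in $[0,t_1]$ is $0$, so $t=o_P(1)$. Then (14) applies, and the proof ends as in Step 2. ∎

### B.4 Proof of Proposition 1

Apply Lemma 1 with base distribution $P_n$ and with $Q$ the sample without observation $i$. The corresponding $\xi$ is $O(1/n)$. Since $\hat m=O_P(n^{-1/2})$, we get, uniformly in $i$,

$$\hat x_{-i}=\hat x+O_P(1/n),\qquad\hat\sigma\,\hat m_{-i}/\hat\sigma_{-i}=\hat m-\hat\mu(\zeta_i)/n+O_P(n^{-3/2}).$$

Use $\mathbb E_{P_n}\hat g=0$ and $\mathbb E_{P_n}[\hat g^\top\hat\mu]=-\operatorname{tr}\hat K$. A Taylor expansion gives, uniformly for bounded $t$,

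$$n\,[\mathrm{CV}(t\hat\sigma)-\mathrm{CV}(0)]=-tT+\tfrac12t^2\,n\hat m^\top H\hat m+o_P(1).$$

Since $K$ is invertible, $N$ has a nonsingular covariance. So $n\hat m^\top H\hat m$ has an almost surely positive limit in law. Convexity of $\mathrm{CV}$ now gives the stated minimizer.

Let $(G,N)$ be the joint Gaussian limit of $\sqrt n(\bar g,\hat m)$, so that $\mathbb E[NG^\top]=-kI$. Put $F(y)=dk\,y/(y^\top Hy)$. By (6),

$$nD\Rightarrow-G^\top F(N)-\tfrac12F(N)^\top HF(N).$$

For $d\ge3$, $F$ is weakly differentiable and $\mathbb E|DF(N)|<\infty$. Gaussian integration by parts [16] shows that the limit has mean

$$\mathbb E\big[k\operatorname{div}F(N)-\tfrac12F(N)^\top HF(N)\big]=k^2\big(d(d-2)-\tfrac12d^2\big)\,\mathbb E\big[1/(N^\top HN)\big].$$

The claim follows from (7). ∎
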